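# $C^0$ rigidity of Lie symmetries for nondegenerate families of solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lie point symmetries are defined through derivatives, but data usually control only the values of solutions. We show that values suffice to exclude false symmetries of a smooth, nondegenerate, finite-parameter family of solutions. Nondegeneracy holds for every *free* family, meaning one whose values and first derivatives vary independently and whose parameters are determined by finitely many derivatives. This includes the general solution of every smooth system $u^{(p)}=F(x,u,\dots,u^{(p-1)})$ with $p\ge2$.

We prove three results. First, every symmetry that acts by homeomorphisms on points and parameters is smooth. Second, on suitable arbitrarily large compact sets, any map near the identity that preserves a continuous $\delta$-accurate reconstruction of the family up to error $\delta$ lies within $O(\delta)$ of a true symmetry. No ansatz or regularity is imposed on the map. Third, if free families converge locally uniformly to a nondegenerate one, with no bound on derivatives, then along a subsequence their symmetry algebras contract to a subalgebra of the symmetry algebra of the limit, without loss of dimension. In particular, for the systems above, the dimension of the symmetry algebra is upper semicontinuous under uniform convergence of solutions alone.

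## 1 Introduction

A point symmetry of a differential equation moves graphs of solutions to graphs of solutions. This definition involves no derivatives. Lie's method for finding symmetries does: it assumes that the transformation is smooth, prolongs it to jet space, and linearizes there [2].

When the equation is unknown, symmetries must be inferred from solution data. Generators have been represented by neural networks [3], sought in learned coordinates [4], and computed from learned surrogates of the equation [5]. Kreider, Harlim and Huang [1] work directly with a finite-parameter family of solutions. They prolong scattered samples numerically and give a convergence analysis for noiseless data and generators in a fixed finite-dimensional ansatz. They identify noise and nonlinear generators as the extensions needed for applications.

These two extensions together raise a question that precedes any algorithm. An error that is small in the uniform norm can change every derivative by an arbitrary amount, and an unrestricted transformation can oscillate on the scale of that error. Can such a transformation fit the data while being far from every true symmetry? Can the solutions of an equation with no symmetry be approximated arbitrarily well by those of symmetric equations?

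Several rigidity theorems bear on these questions. Distance-preserving bijections of Riemannian manifolds are smooth [6]. There are similar theorems for homeomorphisms preserving geodesics [7], null geodesics [8], and webs or families of hypersurfaces [9]. Frances and Melnick [10] show that a homeomorphism which is a uniform limit of automorphisms of a fixed parabolic geometry is smooth; second-order systems of ordinary differential equations (ODEs) are such geometries. In all these results the structure is fixed. For varying structures, semicontinuity of symmetry is classical under smooth convergence [11], and has been studied for isometry groups under Gromov–Hausdorff convergence [12, 13]. In the latter case the invariant metric supplies equicontinuity. Symmetries of a differential equation generally preserve no metric.

In this work we answer both questions negatively for smooth nondegenerate families (Definition 2.1).

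- Symmetries that are continuous and injective on points and parameters are smooth (Theorem 4.1).
- On suitable compact sets, approximate symmetries of a continuous reconstruction that are near the identity are close to true symmetries. The error is linear in the noise (Theorem 4.2).
- If free families (Definition 2.2) converge locally uniformly to a nondegenerate family, their symmetry algebras subconverge, without loss of dimension, to a subalgebra of its symmetry algebra (Theorem 4.3).

The last statement is the main result. It is analogous to the Eliashberg–Gromov theorem in symplectic geometry [14], in that a property defined by derivatives survives uniform limits. To our knowledge, Theorems 4.2 and 4.3 are new even for scalar ODEs.

We use three ideas from elsewhere. The duality between points and parameters, and the use of chains between them, appear in the analytic setting in Gaussier and Merker [15]. The proof of Lemma 4.1 adapts Járai's regularity method for functional equations [16]. The averaging and degree argument in Lemma 4.4 follows proofs of Newman's theorem on groups with small orbits [17]; see also [18] for quasiconformal actions.

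Section 2 sets up the geometry, and §3 describes a test for symmetry that uses no prolongation. The theorems are proved in §4. Section 5 gives applications and counterexamples, and §6 concludes. Appendix A shows that nondegeneracy holds near generic points whenever the local symmetry algebras are nonzero and finite-dimensional.

## 2 Lie group theory for families of solutions

### 2.1 The solution manifold and its symmetries

Let $\Omega\subset\mathbb R^n$ and $\mathcal C\subset\mathbb R^r$ be connected open sets. A *family* is a continuous map $f:\Omega\times\mathcal C\to\mathbb R^m$. We regard $u=f(x,c)$ as the solution with parameters $c$. Write $z=(x,u)$ and
$$\Delta_f(z,c)=u-f(x,c),\qquad S_f=\{\Delta_f=0\}.$$

Smooth means $C^\infty$. Suppose that $f$ is smooth and $\partial_cf$ has rank $m$. Then $S=S_f$ is a connected manifold of dimension $d=n+r$, and its projections to $z$ and to $c$ are submersions. The set $M$ of points lying on some solution is open.

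We treat points and parameters alike, and put $Y=M\sqcup\mathcal C$. Call $z$ and $c$ *neighbors* if $(z,c)\in S$, and let $N(y)$ be the manifold of neighbors of $y\in Y$. We write the arguments of $\Delta_f$ in either order and set $A(y,y')=\partial_y\Delta_f(y,y')$.

A *transformation* is a map $\Phi$, defined on a subset of $Y$, that sends points to points and parameters to parameters. It is a *symmetry* if it sends neighbors to neighbors. A vector field $w$ on $Y$ consists of a field $(\xi,\eta)$ on $M$ and a field $\gamma$ on $\mathcal C$. Define
$$Lw(z,c)=A(z,c)w(z)+A(c,z)w(c)=\eta(z)-\partial_xf\,\xi(z)-\partial_cf\,\gamma(c). \tag{2.1}$$
This formula also makes sense off $S$. The *symmetry algebra* $\mathfrak g=\mathfrak g(f)$ consists of the smooth $w$ with $Lw=0$ on $S$. The local flow $e^{tX}$ of any $X\in\mathfrak g$ consists of symmetries.

**Remark 1.** This is the usual algebra of Lie point symmetries. Suppose that $c\mapsto(\partial_x^\beta f)_{|\beta|\le p-1}$ is an immersion for each $x$, and let $Q(x,c)=\eta-\partial_xf\,\xi$, evaluated on $S$. The $p$th prolongation of $(\xi,\eta)$ is tangent to the prolonged solution manifold exactly when some $\gamma(x,c)$ satisfies $\partial_x^\beta Q=(\partial_x^\beta\partial_cf)\gamma$ for all $|\beta|\le p$. Differentiating the relations with $|\beta|<p$ gives $\partial_x\gamma=0$. Thus the condition is equivalent to $Lw=0$.

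### 2.2 Nondegenerate families

Call a smooth local vector field on $S$ *admissible* if $z$ is constant along it, or if $c$ is constant along it.

**Definition 2.1.** A smooth family with $\operatorname{rank}\partial_cf=m$ is *nondegenerate* if the following hold.

- **(N1)** For every $y\in Y$ and every nonempty open $O\subset N(y)$, the matrices $A(y,y')$, $y'\in O$, have no common nonzero null vector.
- **(N2)** The admissible fields and their iterated brackets span every tangent space of $S$.

Condition (N1) says, to first order, that a solution is determined by the points on any piece of it, and a point by the solutions through it. Both conditions pass to smaller boxes $\Omega'\times\mathcal C'$.

**Definition 2.2.** A smooth family is *free* if there is $p$ such that, for every $x$, the map $c\mapsto(\partial_x^\beta f)_{|\beta|\le p-1}$ is an immersion and the map $c\mapsto(f,\partial_xf)$ is a submersion.

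**Lemma 2.1.** *Free families are nondegenerate.*

*Proof.* If $\partial_cf\,\gamma=0$ on an open set of $x$, the immersion property gives $\gamma=0$. On an open subset of $N(z)$ the slopes $\partial_xf$ fill an open set, so $\eta-\partial_xf\,\xi=0$ there forces $\xi=0$ and $\eta=0$. This proves (N1).

In the coordinates $(x,c)$ on $S$, the fields $\partial_{x_i}$ are admissible, as is $v\cdot\partial_c$ whenever $\partial_cf\,v=0$. The bracket of $\partial_{x_1}$ and $v\cdot\partial_c$ is $(\partial_{x_1}v)\cdot\partial_c$, and
$$\partial_cf\,\partial_{x_1}v=-(\partial_c\partial_{x_1}f)v.$$
By the submersion property, the right side takes every value in $\mathbb R^m$. This proves (N2). ∎

**Example 2.1.** A *general solution* of a smooth system
$$u^{(p)}=F(x,u,\dots,u^{(p-1)}),\qquad p\ge2, \tag{2.2}$$
is a smooth family of solutions for which $c\mapsto(f,\dots,\partial_x^{p-1}f)$ is a local diffeomorphism. Every general solution is free. So is the family $c_0+c_1x+c_2(x^2+2t)$ of solutions of the heat equation, and it stays free when further heat polynomials are added.

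### 2.3 Chains

We will use the following consequence of Brouwer's theorem, obtained by restricting to a slice on which $G$ is a diffeomorphism.

**(B)** *Let $G$ be smooth and a submersion at a zero $v$, and let $U$ be a neighborhood of $v$. Every continuous map that is uniformly close enough to $G$ on $U$ has a zero in $U$.*

A *chain* of length $J$ is a sequence $y_0,\dots,y_J$ in which consecutive terms are neighbors. The chains of length $J$ starting at $y_0$ form a manifold. A chain is *transverse* if the endpoint map $y_J$ on this manifold is a submersion at that chain. Equivalently, the map
$$(y_1,\dots,y_{J-1})\mapsto\big(\Delta_f(y_{j-1},y_j)\big)_{j=1}^J$$
is a submersion there. By (B), a transverse chain persists when its endpoints are moved slightly and $f$ is replaced by a uniformly close continuous family.

**Lemma 2.2.** *Let $f$ be nondegenerate.*

*(a) For any neighbors $y,y'$ and any $\rho>0$, there is a transverse chain from $y$ to $y$, of length at most $2d+1$, whose terms all lie within $\rho$ of $y$ or $y'$.*

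*(b) Any two elements of $Y$ are joined by a transverse chain.*

*Proof.* Let $s\in S$ be the pair formed by $y$ and $y'$. Krener's form of Chow's theorem [19] states that, under (N2), there are admissible fields $V_1,\dots,V_d$ and times $t^*$ such that
$$t\mapsto e^{t_dV_d}\circ\dots\circ e^{t_1V_1}(s)$$
has rank $d$ at $t^*$, with the whole path in any prescribed neighborhood of $s$. Follow this map by the reversed flows with the fixed times $t^*$. We obtain $2d+1$ pairs in $S$, depending smoothly on $t$, and consecutive pairs share a component. The last pair is a submersive function of $t$ and equals $s$ at $t^*$. Passing from $y$ through the shared components proves (a).

By (a), the classes of the relation "joined by a chain" are open. Since $S$ is connected, there is only one class. Appending a loop from (a) makes any chain transverse. ∎

## 3 Approximation without prolongation

For a compact $K\subset Y$, put $K^2=(K\cap M)\times(K\cap\mathcal C)$ and
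$$\|w\|_K=\sup_K|w|,\qquad d_K(\tilde f,f)=\sup_{K^2}|\Delta_{\tilde f}-\Delta_f|.$$
Let $K^+$ denote a fixed compact neighborhood of $K$ in $Y$.

Suppose that $f$ is sampled at scattered sites $(x_i,c_i)$ with errors of size at most $\sigma$. Suppose also that the sites have small fill distance $h$ in a neighborhood of the region used by $d_{K^+}$. Moving least squares of degree $\ell$, applied to a quasi-uniform subset of the sites [20], gives a continuous family $\hat f$ with
$$d_{K^+}(\hat f,f)=O(\sigma+h^{\ell+1}).$$
A candidate transformation of $K$, produced by any method, can then be tested through its defect
$$\operatorname{def}(\Phi)=\sup\big\{|\Delta_{\hat f}(\Phi z,\Phi c)|:(z,c)\in S_{\hat f}\cap K^2\big\}. \tag{3.1}$$
No derivative of $\hat f$ or $\Phi$ is evaluated.

The difficulty in analyzing this test is that it involves only pairs in $S_{\hat f}$. Since $\Phi$ has no known modulus of continuity, it gives no direct information about the nearby pairs in $S_f$. Transverse chains will let us work entirely inside $S_{\hat f}$.

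## 4 Error analysis and rigidity

Throughout this section $f$ is nondegenerate and $B\subset M$ is a fixed closed ball. Constants $C$ may change from line to line.

### 4.1 Continuous symmetries

**Lemma 4.1.** *Let $\Phi$ be a continuous vector-valued function on $Y$ with $H(z,c,\Phi(z),\Phi(c))=0$ on $S$, where $H$ is smooth near these arguments. For neighbors $y,y'$, let $A^H(y,y')$ be the derivative of $H$ in the slot occupied by $\Phi(y)$. If (N1) holds with $A^H$ in place of $A$, then $\Phi$ is smooth.*

*Proof. Step 1: an integral identity.* Join a given element of $Y$ to the center of $B$ by a transverse chain of length $J$. Parameterize nearby chains by $g_0=y$ and $g_j(y,t_1,\dots,t_j)$, where $t_j$ are local coordinates on $N(g_{j-1})$. Restrict $y$ to a small closed ball $U$ and each $t_j$ to a small closed ball. We may assume that $g_J$ takes values in $B$ and that $t\mapsto g_J(y,t)$ is part of a coordinate system depending smoothly on $y$.

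For nearby $y,\bar y\in U$, put $b_j=\Phi(g_j(\bar y,t))-\Phi(g_j(y,t))$. Subtracting the two equations for the $j$th link and using the mean value formula gives
$$A_jb_{j-1}+A_j'b_j+E_j(\bar y-y)=0.$$
The coefficients are continuous in $(y,\bar y,t_1,\dots,t_j)$, and $A_j=A^H(g_{j-1},g_j)$ when $\bar y=y$.

Multiply by $\chi_j(t_j)A_j^\top$, where $\chi_j\ge0$ is a nonzero smooth bump function, and integrate in $t_j$. The vector $b_{j-1}$ does not depend on $t_j$. By hypothesis and compactness, $\int\chi_jA_j^\top A_j\,dt_j$ is invertible when $|\bar y-y|$ is small. Solving successively for $b_0,\dots,b_{J-1}$ gives
$$\Phi(\bar y)-\Phi(y)=E(y,\bar y)(\bar y-y)+\int\kappa(y,\bar y,t)\big[\Phi(g_J(\bar y,t))-\Phi(g_J(y,t))\big]dt. \tag{4.1}$$
Here $\kappa$ has compact support in $t$. For each $l\ge0$, both $E$ and $\kappa$ are $C^l$ if $\Phi$ is $C^l$ on $Y$.

*Step 2: $\Phi$ is Lipschitz on $B$.* Cover $B$ by the interiors of finitely many balls $U$. Let $\Lambda$ be a common Lipschitz constant in $y$ for the corresponding maps $g_J$. Let $\omega$ be the modulus of continuity of $\Phi$ on $B$. Convexity gives $\omega(\Lambda\rho)\le(\Lambda+1)\omega(\rho)$.

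Approximate each $\kappa$ by a smooth $\kappa'$, compactly supported in $t$, with $\int|\kappa-\kappa'|\,dt\le1/(2\Lambda+2)$. The function
$$y'\mapsto\int\kappa'(y,\bar y,t)\,\Phi(g_J(y',t))\,dt$$
is Lipschitz, uniformly in $y$ and $\bar y$. Indeed, after $g_J$ is taken as one of the integration variables, $y'$ occurs only in a smooth kernel. Thus (4.1) gives $\omega(\rho)\le C\rho+\omega(\rho)/2$ for small $\rho$.

*Step 3: higher regularity.* Fix $y$. By Rademacher's theorem and the submersion property, $\Phi$ is differentiable at $g_J(y,t)$ for almost every $t$. Dominated convergence in (4.1) gives, for every direction $v$,
$$\partial_v\Phi(y)=E(y,y)v+\int\kappa(y,y,t)\,D\Phi(g_J)\,(\partial_yg_J)v\,dt.$$
After the same change of variables, the argument of the bounded function $D\Phi$ no longer depends on $y$. The right side is therefore $C^l$ whenever $\Phi$ is $C^l$. Induction on $l$ finishes the proof. ∎

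Taking $H$ from (2.1) shows that every continuous solution of $Lw=0$ on $S$ belongs to $\mathfrak g$. The nonlinear counterpart is as follows.

**Theorem 4.1.** *Let $f$ and $f'$ be nondegenerate families with the same $n,m,r$. Let $\Phi:Y\to Y'$ be a continuous injective transformation sending neighbors to neighbors. Then $\Phi$ is a smooth diffeomorphism onto an open set.*

*Proof.* By invariance of domain, $\Phi$ maps open subsets of $N(y)$ onto open subsets of $N'(\Phi y)$. By (N1) for $f'$, Lemma 4.1 applies to the equation $\Delta_{f'}(\Phi z,\Phi c)=0$, so $\Phi$ is smooth. Invariance of domain also shows that the images of $Y$ and $S_f$ are open in $Y'$ and $S_{f'}$, and that $\Phi^{-1}$ is continuous. Apply the same argument to $\Phi^{-1}$ on small boxes in the image of $S_f$. ∎

### 4.2 Approximate symmetries

Call a compact set *layered* if it has the form $K_0\cup\dots\cup K_J$, where $K_0=B$, each $K_j$ is compact, and every element of $K_{j+1}$ has a neighbor in the interior of $K_j$. For a family $\tilde f$ and a bounded field $w$ on $K$, write
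$$R_K(w,\tilde f)=\sup_{S_{\tilde f}\cap K^2}|Lw|.$$
The coefficients of $L$ are always those of $f$. The field $w$ need not be measurable.

**Lemma 4.2.** *Every compact subset of $Y$ lies in a layered set. For each layered $K$ there are $\delta_K,C_K>0$ such that, for all continuous $\tilde f$ with $d_K(\tilde f,f)\le\delta_K$ and all bounded $w$,*
$$\|w\|_K\le C_K\big(\|w\|_B+R_K(w,\tilde f)\big).$$

*Proof.* Let $Y_0$ be the interior of $B$, and let $Y_{j+1}$ be the set of neighbors of elements of $Y_j$. These sets are open, $Y_j\subset Y_{j+2}$, and they cover $Y$ by Lemma 2.2. A given compact set therefore lies in $Y_{J-1}\cup Y_J$ for some $J\ge2$. Put its two parts into $K_{J-1}$ and $K_J$. Working downward, choose compact sets $K_j\subset Y_j$ whose interiors contain a neighbor of each element of $K_{j+1}$. Finish with $K_0=B$.

Let $y\in K_{j+1}$. By (N1), there are finitely many neighbors $y^i$ in the interior of $K_j$ for which the stacked matrix $(A(y,y^i))_i$ is injective. By (B), if $\delta_K$ is small, every $\bar y\in K_{j+1}$ near $y$ has $\tilde f$-neighbors $\bar y^i\in K_j$ near $y^i$. The stacked matrix remains uniformly injective, so
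$$|w(\bar y)|\le C\big(\|w\|_{K_j}+R_K(w,\tilde f)\big).$$
Compactness and induction on $j$ give the claim. ∎

**Lemma 4.3.** *Let $K^k$ be compact sets that eventually contain each compact subset of $Y$. Let $f_k$ be continuous families and $w_k$ bounded fields on $K^k$ such that*
$$d_{K^k}(f_k,f)\to0,\qquad\|w_k\|_B\le1,\qquad R_{K^k}(w_k,f_k)\to0.$$
*Then a subsequence of $w_k$ converges locally uniformly to an element of $\mathfrak g$.*

*Proof.* By Lemma 4.2, the $w_k$ are eventually uniformly bounded on each compact set. We claim that
$$w_k(y_k)-w_k(\bar y_k)\to0\quad\text{whenever } y_k\to y\text{ and }\bar y_k\to y. \tag{4.2}$$

Fix $y'\in N(y)$ and a small $\rho>0$, and take the loop of Lemma 2.2(a). For large $k$ it perturbs to an $f_k$-chain from $y_k$ to $\bar y_k$, whose terms are within $2\rho$ of $y$ or $y'$. Each link consists of some $v$ near $y$ and some $v'$ near $y'$. Freezing the coefficients of $L$ gives
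$$A(y,y')w_k(v)+A(y',y)w_k(v')=O(\rho)+o(1).$$
In the alternating sum of these equations, all intermediate terms cancel. There are at most $2d+1$ links, so
$$A(y,y')\big(w_k(y_k)-w_k(\bar y_k)\big)=O(\rho)+o(1).$$
Since $\rho$ and $y'$ are arbitrary, (N1) gives (4.2).

By (4.2), the diagonal argument of the Arzelà–Ascoli theorem gives a subsequence converging locally uniformly to a continuous $w$. Every pair in $S$ is a limit of pairs in $S_{f_k}$, so $Lw=0$ on $S$. Lemma 4.1 gives $w\in\mathfrak g$. ∎

By Lemma 4.2, $|X|:=\|X\|_B$ is a norm on $\mathfrak g$. Its unit ball is compact by Lemma 4.3, so $\dim\mathfrak g<\infty$. Fix a linear map $\lambda$, consisting of $\dim\mathfrak g$ evaluations of components at points of $B$, that restricts to an isomorphism on $\mathfrak g$.

**Proposition 4.1.** *Every compact subset of $Y$ lies in a layered set $K$ for which there are $\delta_0,C>0$ such that*
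$$\|w\|_K\le C\big(R_K(w,\tilde f)+|\lambda w|\big)$$
*for all bounded $w$ and all continuous $\tilde f$ with $d_K(\tilde f,f)\le\delta_0$.*

*Proof.* Suppose not. Take layered sets $K^k$ that contain the given set and exhaust $Y$. There are $f_k$ with $d_{K^k}(f_k,f)\le\min(\delta_{K^k},1/k)$ and $w_k$ with
$$R_{K^k}(w_k,f_k)+|\lambda w_k|<\frac{\|w_k\|_{K^k}}{2kC_{K^k}}.$$
Lemma 4.2 gives $\|w_k\|_{K^k}\le2C_{K^k}\|w_k\|_B$. Normalize $\|w_k\|_B=1$, so that the left side above is at most $1/k$. Lemma 4.3 produces $w\in\mathfrak g$ with $|w|=1$ and $\lambda w=0$, a contradiction. ∎

**Theorem 4.2.** *Let $f$ be nondegenerate. Every compact subset of $Y$ lies in a compact $K$ for which there are $\varepsilon,C>0$ with the following property. Let $0\le\delta\le\varepsilon$, and let $\tilde f$ be a continuous family with $d_K(\tilde f,f)\le\delta$. Let $\Phi$ be any transformation of $K$ such that $\|\Phi-\mathrm{id}\|_K\le\varepsilon$ and*
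$$|\Delta_f(\Phi z,\Phi c)|\le\delta\quad\text{for all }(z,c)\in S_{\tilde f}\cap K^2.$$
*Then there is $X\in\mathfrak g$ with $|X|\le C\|\Phi-\mathrm{id}\|_K$ and*
$$\|\Phi-e^X\|_K\le C\delta.$$

*Proof.* Take $K$ from Proposition 4.1. The map $X\mapsto\lambda(e^X-\mathrm{id})$ is a diffeomorphism near $0\in\mathfrak g$. For small $\varepsilon$ we can therefore choose $X$, with the stated bound, such that $w=\Phi-e^X$ satisfies $\lambda w=0$.

Let $(z,c)\in S_{\tilde f}\cap K^2$. This pair is within $\delta$ of $S$. The map $e^X$ preserves $S$ and is uniformly Lipschitz near $K$, so $|\Delta_f(e^Xz,e^Xc)|\le C\delta$. By the mean value formula,
$$\Delta_f(\Phi z,\Phi c)-\Delta_f(e^Xz,e^Xc)=Lw(z,c)+O(\varepsilon\|w\|_K).$$
Proposition 4.1 now gives $\|w\|_K\le C\delta+C\varepsilon\|w\|_K$. Choose $\varepsilon$ with $C\varepsilon\le1/2$. ∎

**Corollary 4.1.** *With $K$ as in Theorem 4.2 and $\varepsilon$ small, let $\hat f$ be continuous with $\delta=d_{K^+}(\hat f,f)\le\varepsilon$. Then $\operatorname{def}(e^X)\le C\delta$ for all $X$ in a fixed neighborhood of $0\in\mathfrak g$. Conversely, every transformation of $K$ within $\varepsilon$ of the identity is within $C(\operatorname{def}(\Phi)+\delta)$ of some $e^X$.*

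*Proof.* We have $|\Delta_{\hat f}-\Delta_f|\le\delta$ at all the image pairs. The first claim follows from the estimate for $e^X$ in the preceding proof. The second is Theorem 4.2 if $\operatorname{def}(\Phi)+\delta\le\varepsilon$, and otherwise holds with $X=0$. ∎

### 4.3 Limits of symmetric families

Now let $f_k$ be free families on $\Omega\times\mathcal C$ that converge locally uniformly to $f$. Each $\mathfrak g(f_k)$ is finite-dimensional by Lemma 2.1 and §4.2. By (B), its elements are defined on any given compact subset of $Y$ once $k$ is large.

Take $K$ from Theorem 4.2, with interior containing $B$, a pair of neighbors $z_0,c_0$, and any other prescribed compact set. We first show that a symmetry of $f_k$ cannot remain hidden at small scales.

**Lemma 4.4.** *There is $\varepsilon_1>0$ such that the following holds for all large $k$. If $X\in\mathfrak g(f_k)$ and $\|e^{tX}-\mathrm{id}\|_K\le\varepsilon_1$ for all $t\in\mathbb R$, then $X=0$.*

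*Proof.* Let $\Sigma_\rho$ be the compact set of pairs in $S_{f_k}$ with $|z-z_0|\le\rho$ and $|c-c_0|\le\rho$. Choose $R$ so that the two closed balls of radius $R$ lie in $K$. By (B), there is $\rho_0\le R/4$ such that, for large $k$, every $z$ in $U=\{|z-z_0|<\rho_0\}$ occurs in a pair of $\Sigma_{R/4}$. Put $\varepsilon_1=\rho_0/4$.

Fix such a $k$, and let $\phi_t$ be the flow of $X$ on points. Constants in the rest of this proof may depend on $k$, but not on $t$.

*Step 1: the maps $\phi_t$ are uniformly quasiconformal on $U$.* The slopes $\partial_xf_k$ on $\Sigma_R$ have norm at most some $\Lambda$. Freeness and compactness give $\tau>0$ with the following property. If $(z,c)\in\Sigma_{R/2}$, every matrix within $\tau$ of $\partial_xf_k(x,c)$ is the slope at $z$ of a solution $c'$ with $(z,c')\in\Sigma_{3R/4}$. The flow keeps such a pair in $\Sigma_R$. Hence $D\phi_t(z)$ maps all planes with these slopes to graphs of slope at most $\Lambda$.

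Take $(z,c)\in\Sigma_{R/4}$. Apply bounded shears in the source and target so that the tangent planes of the solution $c$ and of its image become horizontal. The derivative then has the form
$$T=\begin{pmatrix}a&b\\0&e\end{pmatrix}.$$
For every $\|Z\|\le\tau$, the matrix $a+bZ$ is invertible and $\|eZ(a+bZ)^{-1}\|\le2\Lambda$.

Use $Z=s\,v\zeta^\top$ with unit vectors $v,\zeta$ and $|s|\le\tau$. Invertibility says that $1+s\,\zeta^\top a^{-1}bv\ne0$ for all these choices, so $\|a^{-1}b\|\le1/\tau$. Moreover,
$$eZ(a+bZ)^{-1}=\frac{s\,(ev)(\zeta^\top a^{-1})}{1+s\,\zeta^\top a^{-1}bv},$$
and therefore $\|e\|\|a^{-1}\|\le4\Lambda/\tau$.

The image pair lies in $\Sigma_{R/2}$, so the same argument for $\phi_{-t}$ gives $\|e^{-1}\|\|a\|\le4\Lambda/\tau$. Thus all singular values of $a$ and $e$ are comparable, and $\|b\|\le\|a\|/\tau$. With $\nu=n+m$, it follows that $\|D\phi_t\|^\nu\le C|\det D\phi_t|$ on $U$. Since $\phi_t$ is injective with uniformly bounded image,
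$$\sup_t\int_U\|D\phi_t\|^\nu<\infty.$$

*Step 2: $X$ vanishes on a set of positive measure.* The averages $G_j=j^{-1}\int_0^j\phi_t\,dt$ are bounded in $W^{1,\nu}(U)$. They satisfy
$$DG_j\,X=(\phi_j-\mathrm{id})/j\to0.$$
A weak limit $G$ of a subsequence therefore satisfies $DG\,X=0$ and $|G-\mathrm{id}|\le\rho_0/4$ almost everywhere.

Let $U'$ be the ball of radius $3\rho_0/4$ about $z_0$. Let $\chi$ be continuous, with integral one and support in the ball of radius $\rho_0/4$ about $z_0$. Mollifications $G^\epsilon$ of $G$ by an even kernel remain within $\rho_0/4$ of the identity. They have degree one on $U'$ over the support of $\chi$, so
$$\int_{U'}\chi(G^\epsilon)\det DG^\epsilon=1.$$
Strong convergence in $W^{1,\nu}(U')$ gives the same identity for $G$. Hence $DG$ is invertible on a set of positive measure, and $X=0$ almost everywhere on that set.

*Step 3: $X$ vanishes identically.* A smooth function is flat, meaning that it vanishes with all its derivatives, at almost every point of its zero set. Thus $X=(\xi,\eta,\gamma)$ is flat at some point $z$. Consider the identity
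$$\eta(x,f_k)-\partial_xf_k\,\xi(x,f_k)=\partial_cf_k\,\gamma(c).$$
If $(\xi,\eta)$ is flat at $z$ and $c$ is a neighbor of $z$, both sides are flat at $(x,c)$. Differentiating in $x$ and using the immersion property shows that $\gamma$ is flat at $c$.

Conversely, suppose that $\gamma$ is flat at $c$. By the submersion property, $\eta(z)-P\xi(z)$ is flat, as a function of $(z,P)$, at every 1-jet of the solution $c$. So $(\xi,\eta)$ is flat at every neighbor of $c$. Flatness therefore passes along chains, and Lemma 2.2(b) for $f_k$ gives $X=0$. ∎

Decrease $\varepsilon_1$ so that the following hold, where $\varepsilon$ and $C$ come from Theorem 4.2:

- $\varepsilon_1\le\varepsilon$;
- the $3\varepsilon_1$-neighborhood of $B$ lies in $K$, and the closed $\varepsilon_1$-neighborhood of $K$ lies in $K^+$;
- $Z\mapsto\lambda(e^Z-\mathrm{id})$ is bi-Lipschitz on $\{Z\in\mathfrak g:|Z|\le2C\varepsilon_1\}$.

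Let $\mathfrak g_k$ be any subalgebra of $\mathfrak g(f_k)$. For large $k$, define
$$D_k=\{X\in\mathfrak g_k:\|e^{tX}-\mathrm{id}\|_K\le\varepsilon_1\text{ for }|t|\le1\},\qquad\|X\|_k=\inf\{s>0:X/s\in D_k\}.$$
The set $D_k$ is a closed, symmetric, star-shaped neighborhood of $0$. It contains no ray by Lemma 4.4, so it is compact. For $X\in\partial D_k$, the maximal displacement equals $\varepsilon_1$. We do not assume that $\|\cdot\|_k$ satisfies a triangle inequality.

**Lemma 4.5.** *(a) If $X_k\in D_k$, then*
$$\|e^{tX_k}-\mathrm{id}\|_K\le C|t|+o(1),\qquad|t|\le1, \tag{4.3}$$
*with $o(1)$ uniform in $t$. Along a subsequence, $e^{tX_k}\to e^{tX}$ uniformly on $K\times[-1,1]$ for some $X\in\mathfrak g$ with $|X|\le C\varepsilon_1$. If $X_k\in\partial D_k$, then $X\ne0$.*

*(b) If $X_k\in\mathfrak g_k$ and $e^{t_kX_k}\to\mathrm{id}$ on $B$ whenever $t_k\to0$, then $\|X_k\|_k$ is bounded.*

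*Proof.* The map $e^{tX_k}$ preserves $S_{f_k}$. Theorem 4.2 applies with $\delta=d_{K^+}(f_k,f)\to0$. It gives $Z_k(t)\in\mathfrak g$ such that $|Z_k(t)|\le C\varepsilon_1$ and $e^{tX_k}=e^{Z_k(t)}+o(1)$ on $K$. The group law gives
$$e^{Z_k(s+t)}=e^{Z_k(t)}\circ e^{Z_k(s)}+o(1)\quad\text{on }B,\qquad s,t,s+t\in[-1,1].$$
In particular $Z_k(2t)=2Z_k(t)+o(1)$. Iterating this relation, with errors that sum geometrically, gives $|Z_k(t)|\le C|t|+o(1)$ and hence (4.3).

The group law then gives $|Z_k(s+t)-Z_k(s)|\le C|t|+o(1)$. A subsequence of $Z_k$ converges uniformly to a continuous $Z$ satisfying the exact group law on $B$. By induction, $Z(jt)=jZ(t)$ for integers $j$ with $|jt|\le1$ and $|t|\le1$. Continuity gives $Z(t)=tX$. If $X_k\in\partial D_k$, the limiting flow has maximal displacement $\varepsilon_1$, so $X\neq0$.

If (b) failed, part (a) applied to $X_k/\|X_k\|_k$ would give a nonzero $X\in\mathfrak g$ whose flow fixes $B$ pointwise. This contradicts $\|X\|_B>0$. ∎

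These lemmas lead to the main result.

**Theorem 4.3.** *Let $f$ be nondegenerate, and let $f_k$ be free families on the same domain that converge locally uniformly to $f$. Let $\mathfrak g_k\subset\mathfrak g(f_k)$ be subalgebras.*

*(a) For all large $k$, $\dim\mathfrak g_k\le\dim\mathfrak g(f)$.*

*(b) Given a compact subset of $Y$, there are a subsequence, a subalgebra $\mathfrak h\subset\mathfrak g(f)$, and linear isomorphisms $T_k:\mathfrak h\to\mathfrak g_k$ such that, for all $X,X'\in\mathfrak h$,*
$$T_k^{-1}[T_kX,T_kX']\to[X,X'],\qquad e^{tT_kX}\to e^{tX}.$$
*The second limit is uniform on that compact set and for $t$ in an interval about $0$ depending on $X$.*

*Proof of (a).* The Borsuk–Ulam theorem states that a continuous odd map from the boundary of a bounded, open, symmetric neighborhood of $0\in\mathbb R^q$ to a vector space of smaller dimension has a zero [21]. Suppose that $\dim\mathfrak g_k>\dim\mathfrak g$ along a subsequence. Applying the theorem to the interior of $D_k$ gives $X_k\in\partial D_k$ with
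$$\lambda(e^{X_k}-e^{-X_k})=0.$$
Lemma 4.5(a) gives a nonzero limit $X$ with $|X|\le C\varepsilon_1$ and $\lambda(e^X-\mathrm{id})=\lambda(e^{-X}-\mathrm{id})$. The choice of $\varepsilon_1$ forces $X=-X$, a contradiction.

*Proof of (b).* Pass to a subsequence on which $\dim\mathfrak g_k=q$ is constant. Choose a basis $X_1^k,\dots,X_q^k\in D_k$ whose determinant has maximal absolute value, and use it to identify $\mathfrak g_k$ with $\mathbb R^q$. By Cramer's rule, $D_k\subset[-1,1]^q$. Thus, writing $X_v^k=\sum_iv_iX_i^k$,
$$\|X_v^k\|_k\ge|v|_\infty. \tag{4.4}$$
After passing to a further subsequence, the flow of each $X_i^k$ converges to the flow of some $X_i\in\mathfrak g$.

*Step 1: the structure constants are bounded.* Let $X_k,V_k\in D_k$ and $t_k\to0$. On $B$, the flow of $e^{-t_k\operatorname{ad}X_k}V_k$ is
$$e^{t_kX_k}\circ e^{sV_k}\circ e^{-t_kX_k}=e^{sV_k}+o(1),\qquad|s|\le1, \tag{4.5}$$
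by Lemma 4.5(a). Apply Lemma 4.5(b) and (4.4), with each basis element in turn as $V_k$. This shows that the matrices $e^{-t_k\operatorname{ad}X_k}$ are bounded whenever $t_k\to0$. The same holds along any subsequence.

Suppose that $\mu_k=\|\operatorname{ad}X_k\|\to\infty$ along a subsequence. We may assume that $\operatorname{ad}X_k/\mu_k$ converges to a matrix $N_0$ of norm one. The group $e^{sN_0}$, $s\in\mathbb R$, is bounded. Otherwise, choose $s_j$ with $\|e^{s_jN_0}\|\to\infty$, and then $k_j$ increasing so fast that $s_j/\mu_{k_j}\to0$ and $e^{s_j\operatorname{ad}X_{k_j}/\mu_{k_j}}$ is unbounded. This contradicts the preceding paragraph.

Hence $N_0$ has a nonzero purely imaginary eigenvalue. It follows that $\operatorname{ad}X_k$ has an eigenvalue $\alpha_k+i\omega_k$ with $\omega_k\to\infty$ and $\alpha_k/\omega_k\to0$. Choose $V_k\in\partial D_k$ in a corresponding real invariant plane, and put $t_k=\pi/\omega_k$. Then
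$$e^{-t_k\operatorname{ad}X_k}V_k=-e^{-\pi\alpha_k/\omega_k}V_k.$$
Let $V\ne0$ be a limit of $V_k$ from Lemma 4.5(a). By (4.5), $e^{-sV}=e^{sV}$ on $B$ for small $s$. So $V=0$, a contradiction.

Taking $X_k=X_i^k$ shows that the structure constants are bounded. Pass to a subsequence on which they converge. Their limits define a Lie bracket on $\mathbb R^q$, whose adjoint we denote by $\operatorname{ad}_\infty$.

*Step 2: linear combinations converge.* By (4.3), for $t$ in a fixed neighborhood of $0\in\mathbb R^q$ and large $k$, the map
$$P_k(t)=e^{t_1X_1^k}\circ\dots\circ e^{t_qX_q^k}$$
is defined on $B$. It converges uniformly to the corresponding product $P(t)$ for the $X_i$. As in the Wei–Norman formula [22],
$$\partial_{t_i}P_k=\Big(e^{-t_1\operatorname{ad}X_1^k}\cdots e^{-t_{i-1}\operatorname{ad}X_{i-1}^k}X_i^k\Big)\circ P_k.$$
Let $W_k(t)$ be the matrix whose columns are the coordinates of these fields. Then $W_k(0)=I$, and by Step 1 the $W_k$ converge locally uniformly with all derivatives.

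Let $v_k\to v$, and solve $W_k(t^k)\dot t^k=v_k$ with $t^k(0)=0$. On a fixed interval about $0$, the solutions converge uniformly to a curve $t(s)=sv+O(s^2)$. Uniqueness for ODEs gives, on $B$,
$$e^{sX_{v_k}^k}=P_k(t^k(s))\to P(t(s)).$$
By Lemma 4.5(b), $\|X_{v_k}^k\|_k$ is bounded. Lemma 4.5(a), after rescaling, shows that every subsequence of these flows has a further subsequence converging on $K$, over a fixed time interval, to the flow of an element of $\mathfrak g$. Differentiating $P(t(s))$ at $s=0$ identifies that element as $X_v=\sum_iv_iX_i$. So the whole sequence converges.

If $v\ne0$, then (4.4) bounds $\|X_{v_k}^k\|_k$ below, and Lemma 4.5(a) gives $X_v\ne0$. Thus the $X_i$ are linearly independent.

*Step 3: brackets converge.* For $v,v'\in\mathbb R^q$ and small $s,t$, we have on $B$
$$e^{tX_v^k}\circ e^{sX_{v'}^k}\circ e^{-tX_v^k}=\exp\big(s\,e^{-t\operatorname{ad}X_v^k}X_{v'}^k\big).$$
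Pass to the limit by Step 2, and then differentiate in $s$ and $t$ at zero. This gives $[X_v,X_{v'}]=X_{(\operatorname{ad}_\infty v)v'}$ on $B$, and hence in $\mathfrak g$. The span $\mathfrak h$ of the $X_i$ is therefore a subalgebra, and $T_kX_v=X_v^k$ has the required properties. ∎

## 5 Examples

### 5.1 Ordinary differential equations

Suppose that general solutions of smooth systems (2.2) converge locally uniformly to a general solution of another such system. Theorem 4.3 applies, with no assumption on the convergence of the right-hand sides. It has two immediate consequences for the symmetry algebras on the given domain.

- If the limit has no nonzero symmetry generator, neither has any sufficiently close approximant. Changing coordinates cannot make a symmetric model of the form (2.2) fit its solutions to arbitrary accuracy.
- If each approximant has a $q$-dimensional abelian, nilpotent or solvable symmetry algebra, so has the limit. In fixed dimension, these are closed conditions on structure constants.

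The generators themselves can diverge. The solutions $c_0+c_1x+k^{-1/2}\sin kx$ of $u''=-k^{3/2}\sin kx$ converge uniformly to straight lines. The generator $\partial_x+k^{1/2}\cos(kx)\partial_u$ is unbounded in $k$, although its flow converges to translation.

The limiting algebra need not be isomorphic to $\mathfrak g_k$. The equation $u''=F(u')/(1+x/k)$ admits the nonabelian algebra spanned by $\partial_u$ and $(1+x/k)\partial_x+(u/k)\partial_u$. This contracts to the abelian translation algebra of $u''=F(u')$.

### 5.2 Degenerate families

The equation $u'=u$, used as an example in [1], has solutions $ce^x$ and violates (N1). For every homeomorphism $\theta$ of $\mathbb R$, the map
$$(x,u)\mapsto(x,e^x\theta(ue^{-x})),\qquad c\mapsto\theta(c),$$
is a symmetry. So Theorems 4.1 and 4.2 fail for this family.

Theorem 4.3 also needs some condition on the approximants. Let $\theta$ be smooth, uniformly close to the identity, and constant on a small ball. Then $f(\theta(x),c)$ is close to $f$, but admits every generator $\xi(x)\cdot\partial_x$ supported in that ball.

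### 5.3 Infinitely many parameters

Semicontinuity does not extend to the full solution sets of partial differential equations. Let $g(s)=s(1-s)$. The equation
$$u_t=u_{xx}+g(u-u_x/k)$$
admits $\partial_t$, $\partial_x$ and $e^{kx+k^2t}\partial_u$. As $k\to\infty$, its right side converges locally with all derivatives to that of Fisher's equation. The point symmetry algebra of Fisher's equation consists of the two translations [23]. The restriction to finite-parameter families in Theorem 4.3 therefore cannot simply be dropped.

## 6 Summary and discussion

For a nondegenerate family, Lie symmetry is controlled by the values of solutions alone. Near the identity, a small defect places a candidate near a true symmetry, however irregular the candidate is. Within the class of free families, sufficiently small uniform errors cannot enlarge the symmetry algebra, and limits preserve its structure up to contraction.

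The results have several limitations. They concern symmetries of the family, which for a partial differential equation may differ from those of the equation. The constants come from compactness, depend on the family, and are not explicit. The conclusion of Theorem 4.3 is one-sided, since an arbitrarily small perturbation can destroy a symmetry. We have also not addressed the cost of minimizing (3.1).

Freeness of the approximants is used, beyond finite-dimensionality of their algebras, only in Lemma 4.4. We do not know whether nondegeneracy suffices there.

## Appendix A. Nondegeneracy near generic points

The following dichotomy is familiar in the analytic setting; compare [15].

**Proposition A.1.** *Let $f$ be smooth with $\operatorname{rank}\partial_cf=m$. Suppose that its restriction to every small box has a nonzero finite-dimensional symmetry algebra. Then $f$ is nondegenerate near every point of a dense open subset of $\Omega\times\mathcal C$.*

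*Proof.* Start with any open set, and let $E_p(x,c)$ be the common kernel of the matrices $\partial_x^\beta\partial_cf$, $|\beta|\le p$. Choose $p$ and a point of the set that minimize $\dim E_p$. On a smaller box, $E_p=E_{p+1}$ and the rank is constant. Differentiating the defining equations shows that $x$-derivatives of sections of $E_p$ are again sections. Hence $E_p$ is independent of $x$.

Every section $\gamma(c)$ of $E_p$ is a symmetry generator, so finite-dimensionality forces $E_p=0$. This gives (N1) for parameters. Solving $\Delta_f=0$ locally for $m$ of the parameters exchanges the roles of $z$ and $c$. The same argument gives (N1) for points on a smaller box.

Shrink once more so that the span in (N2) has constant rank. If it is not the whole tangent space, the Frobenius theorem gives a local function $I$ on $S$, with $dI\ne0$, that is constant along all admissible fields. Locally $I$ is both a function of $z$ and a function of $c$. If $w\neq0$ is a generator, then so is $a(I)w$ for every smooth $a$. This contradicts finite-dimensionality. ∎
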